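# One Exponential Moment Suffices: A Short Proof of the Guarantees for LLM Tampering Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Temperature Test and the Logit Bias Delta Test of Anonymous (2026) audit a black-box LLM whose sampling parameters are hidden. Their guarantees rest on a general result about functions of token log-ratios: these statistics are consistent and asymptotically normal, have variance $\Theta(N^{-1})$ and bias $O(N^{-1})$, and give tests whose false-positive rate (FPR) vanishes. We give a short proof of all five claims under the original hypotheses. On every outcome, we bound the Taylor remainder by a single exponential of the sampling error, whose expectation takes a few lines to control. This one estimate replaces a second-moment calculation, a fourth-moment calculation, and a concentration inequality. It also gives an exponential bound on the FPR.

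## 1 Introduction

**Problem context.** A customer of an open-weight LLM API can compute the advertised model's logits but may see only text from the served model. Statistical audits compare the two (Gao et al., 2025), and must allow for the provider's decoding choices. API-TAIL does so by calibrating against a pool of legitimate configurations (Mei et al., 2026). Anonymous (2026), hereafter *the source*, instead constructs statistics whose limits are unaffected by seventeen standard sampling parameters. Its main result consists of its core guarantees (Theorems 1 and 2) and their application to two concrete tests (Theorems 8 and 9).

Consistency and normality come from the usual delta method for log odds (see Freedman, 2000). Most of the work lies in the bias and variance, because the statistics are smooth near the true token probabilities but can be very large elsewhere. The source handles the near region by expanding a fourth moment and the far region by Hoeffding's inequality. It then computes a second moment to bound the FPR.

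The closest classical result is that of Cramér (1946, §27.7), on locally smooth functions of sample moments that are bounded by a power of the sample size. Hurt (1976) and Oehlert (1992) give extensions. Cramér's proof also estimates the two regions separately, using moments of high order for the far one.

**Contributions.** We prove the source's main result with one estimate of the sampling error. Let $\nu$ be the smallest sample size, let $U$ be $\sqrt\nu$ times the largest error in a token frequency, and let $R$ be the Taylor remainder. The proof rests on

$$(\nu R)^2\le \text{const}\cdot e^{U}\quad\text{on every outcome},\qquad\quad \mathbb E\,e^U\le\text{const}.$$

The first inequality holds because $e^U$ dominates $U^4$ in the near region and every power of $\nu$ in the far region. The second follows from $e^x\le1+x+x^2$ on $[-1,1]$.

| Quantity | Source's proof | This proof |
|---|---|---|
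| Remainder in the near region | Fourth-moment expansion | Bound on $\mathbb E e^U$ |
| Remainder in the far region | Hoeffding's inequality | The same bound |
| FPR | Second moment and a split into two events | The same bound |
| Variance of the linear term | Multinomial covariance matrices | Variance of a scalar score |

The only limit theorems we invoke are the strong law and the one-dimensional IID central limit theorem. We use no theorem on moment approximation.

The ingredients are classical. The estimate of $\mathbb Ee^U$ is the standard exponential-moment calculation behind Chernoff bounds and maximal inequalities (Boucheron et al., 2013, Chapter 2). Covering near and far regions with one majorant is familiar from approximation theory (Korovkin, 1960). The tests, the decoding identity in Section 5, and the integrality idea in Section 6 are the source's. Our contribution is the shorter route to the guarantees.

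## 2 Problem Setting

### 2.1 Threat Model

The user has the advertised weights and can repeatedly request one-token responses. We use three consequences of the source's definition of an *untampered* configuration: **(1)** the advertised model is run on the context the user expects; **(2)** decoding uses only standard sampling parameters, with fixed but hidden values; and **(3)** responses are independent, and identical requests have identically distributed responses.

### 2.2 Standard Sampling Parameters

At the first output position, the seventeen parameters fall into three groups.

**(1) Temperature and logit bias** replace the logit $z(t)$ of token $t$ by $(z(t)+b(t))/T$, where $T>0$.

**(2) Penalties** (frequency, presence, and repetition) change only the logits of tokens that occur in the context.

**(3) Masks** delete some tokens and renormalize the rest. These are top-$p$, top-$k$, structured-output enforcement, no-repeat-$n$-gram, min-$p$, typical-$p$, both Mirostat variants, $\eta$-sampling, tail-free sampling, and top-$a$. As in the source, stop strings act as a mask or have no effect.

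## 3 Definitions and Conventions

**Experiments.** Fix experiments $E_1,\dots,E_m$. Experiment $E_j$ submits one request $N_j$ times. It has an expected context $C_j$, on which the advertised model has logits $z_j(t)$, and two nonempty token lists $A_j,B_j$ of equal length. Let $n_j(t)$ count the responses equal to $t$, and let $p_j(t)$ be the probability of that response. Put

$$N=\sum_jN_j,\qquad \nu=\min_jN_j,\qquad D=\sum_j\big(|A_j|+|B_j|\big).$$

All limits are taken as $\nu\to\infty$, and constants do not depend on the sample sizes.

**ρ-regularity.** An experiment is *ρ-regular* when its listed tokens are distinct, lie in the advertised vocabulary, are absent from $C_j$, and have each been observed. As in the source's proofs, the lists are fixed, and the last condition is used only through its consequence $p_j(t)>0$.

**Derived quantities.** Let $s_j(t)=1$ on $A_j$ and $s_j(t)=-1$ on $B_j$. Sums over $t$ run over $A_j\cup B_j$, so $\sum_ts_j(t)=0$. Define

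$$\gamma_j=\sum_ts_j(t)\ln n_j(t),\qquad \Gamma_j=\sum_ts_j(t)\ln p_j(t),$$

$$\Delta z_j=\sum_ts_j(t)z_j(t),\qquad \Delta b_j=\sum_ts_j(t)b(t).$$

**Statistics.** Let $\phi$ be twice continuously differentiable near $\Gamma=(\Gamma_1,\dots,\Gamma_m)$. Set $\phi^\star=\phi(\Gamma)$ and $\widehat\phi=\phi(\gamma_1,\dots,\gamma_m)$, with $\widehat\phi=0$ when the formula is undefined.

**Nondegeneracy.** Write $d_j=\partial_j\phi(\Gamma)$. Following the source's Appendix C, the normality and variance claims assume that every $d_j\ne0$. The other claims do not need this.

## 4 Guarantees for the General Detection Method

Throughout this section, the experiments are ρ-regular. Theorems 1 and 2 correspond to the source's theorems with the same numbers.

**Theorem 1 (Asymptotics of the statistic).** *Suppose the experiments are mutually independent and each has IID responses. Then:*

***(i) Consistency:*** *$\widehat\phi\to\phi^\star$ almost surely.*

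***(ii) Normality:*** *Whatever the relative growth of the $N_j$,*

$$\frac{\widehat\phi-\phi^\star}{\sigma}\Rightarrow\mathcal N(0,1),\qquad\text{where}\quad\sigma^2=\sum_j\frac{d_j^2}{N_j}\sum_t\frac1{p_j(t)}.$$

*Suppose also that each $N_j/N$ has a positive limit and that, for some $q>0$,*

$$|\widehat\phi|=O(N^q)\quad\text{uniformly over outcomes}.\tag{1}$$

*Then:*

***(iii) Variance:*** *$\operatorname{Var}(\widehat\phi)=\Theta(N^{-1})$.*

***(iv) Bias:*** *$|\mathbb E\widehat\phi-\phi^\star|=O(N^{-1})$.*

Appendix A.2 contains the proof.

**Tests and detection rules.** A pair $(\widehat\phi,C)$ is a *tamper-detection test* if $\widehat\phi$ is consistent for $C$ under every untampered configuration. The *estimator rule* reports tampering when $\widehat\phi$ does not converge to $C$. The *hypothesis-test rule* reports it when $|\widehat\phi-C|>\epsilon$, where the threshold $\epsilon=\epsilon(N_1,\dots,N_m)>0$ satisfies

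$$\epsilon\to0\qquad\text{and}\qquad\epsilon\Big/\sqrt{\textstyle\sum_jN_j^{-1}}\to\infty.$$

**Theorem 2 (Vanishing FPR).** *Apply a tamper-detection test to an untampered configuration. Then:*

***(i) Estimator rule:*** *Almost surely, no tampering is reported.*

***(ii) Hypothesis-test rule:*** *For some constant $K>0$ and all large $\nu$,*

$$\Pr\big(|\widehat\phi-C|>\epsilon\big)\le2eD\exp\big(-\epsilon\sqrt\nu/K\big)\longrightarrow0.$$

Appendix A.3 contains the proof.

**Remark.** For $\epsilon=\nu^{-\alpha}$ with $0<\alpha<1/2$, this bound is $O(\exp(-\nu^{1/2-\alpha}/K))$, whereas the source's proof gives $O(\nu^{2\alpha-1})$.

## 5 Log-Ratios of Untampered Model Configurations

The concrete tests need one fact about the decoder.

**Theorem 3 (Affine identity).** *Under an untampered configuration, every ρ-regular experiment satisfies $T\,\Gamma_j=\Delta z_j+\Delta b_j$.*

*Proof.* A listed token is not masked, since its probability is positive. It is not penalized, since it is absent from the context. Hence

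$$\ln p_j(t)=\frac{z_j(t)+b(t)}{T}-c_j,$$

where the normalizing constant $c_j$ does not depend on $t$. Multiply by $s_j(t)$ and sum. The constant cancels because $\sum_ts_j(t)=0$. □

## 6 The Two Concrete Tamper-Detection Tests

Let $E_i,E_j$ be ρ-regular experiments with the same token lists. Assume the pair is nondegenerate, meaning $\Delta z_i\ne\Delta z_j$. The source's estimators are

$$\widehat T_{i,j}=\frac{\Delta z_i-\Delta z_j}{\gamma_i-\gamma_j},\qquad
\widehat{\Delta b}_{i,j}=\frac{\gamma_j\Delta z_i-\gamma_i\Delta z_j}{\gamma_i-\gamma_j}=\widehat T_{i,j}\,\gamma_i-\Delta z_i.\tag{2}$$

The next result combines the source's Theorems 8 and 9.

**Theorem 4 (Validity and regularity).** *Let $(E_i,E_j)$ and $(E_k,E_\ell)$ be two such pairs, possibly overlapping.*

***(i) Temperature Test:*** *$(\widehat T_{i,j}-\widehat T_{k,\ell},\,0)$ is a tamper-detection test.*

***(ii) Logit Bias Delta Test:*** *If both pairs use the same lists, $(\widehat{\Delta b}_{i,j}-\widehat{\Delta b}_{k,\ell},\,0)$ is a tamper-detection test.*

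***(iii) Regularity:*** *Both statistics satisfy (1).*

*Proof.* **(i)–(ii)** Suppose the configuration is untampered. Shared lists give $\Delta b_i=\Delta b_j$, so Theorem 3 yields $\Gamma_i-\Gamma_j=(\Delta z_i-\Delta z_j)/T\ne0$. The two formulas in (2) are therefore smooth near $\gamma=\Gamma$, where they take the values $T$ and $T\Gamma_i-\Delta z_i=\Delta b_i$. The same holds for the pair $(k,\ell)$. Thus $\phi^\star=0$ for each test, and Theorem 1(i) applies.

**(iii)** We need only consider outcomes on which the formulas are defined. Let $\kappa=|A_i|$. Then $e^{|\gamma_i-\gamma_j|}$ exceeds $1$ and is a ratio of integers in $[1,N^{2\kappa}]$, so

$$|\gamma_i-\gamma_j|\ge\ln(1+N^{-2\kappa})\ge\tfrac12N^{-2\kappa}.$$

Also $|\gamma_i|\le\kappa\ln N$. By (2), both estimators are $O(N^{2\kappa+1})$. The same argument applies to $(k,\ell)$. □

By Theorem 2, both tests therefore have a long-run FPR of zero under hidden standard sampling parameters.

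## 7 Conclusion

A single exponential moment controls the remainder in the normal approximation, the bias, the error in the variance, and the FPR. This gives the source's guarantees in full, with a faster decay bound for the FPR. The constant $K$ in that bound depends on the unknown token probabilities, so the source's question about usable finite-sample bounds is not settled here.

## A Proofs of the Core Guarantees

### A.1 The Exponential Bound

Let $h\in\mathbb R^D$ collect the frequency errors $h_{j,t}=n_j(t)/N_j-p_j(t)$ of the listed tokens. Write $\|\cdot\|$ for the maximum norm, and set $U=\sqrt\nu\,\|h\|$.

Since $\sum_ts_j(t)=0$, we have $\gamma_j=\sum_ts_j(t)\ln(p_j(t)+h_{j,t})$. Thus, for $h$ near $0$, $\widehat\phi$ is a fixed $C^2$ function of $h$ with value $\phi^\star$ at $0$. Separate its linear term by writing, on every outcome,

$$\widehat\phi=\phi^\star+L+R,\qquad L=\sum_jd_j\sum_t\frac{s_j(t)}{p_j(t)}\,h_{j,t}.$$

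Taylor's theorem gives constants $\delta,K>0$ such that

$$\|h\|\le\delta\quad\Longrightarrow\quad|\widehat\phi-\phi^\star|\le K\|h\|\quad\text{and}\quad|R|\le K\|h\|^2.\tag{3}$$

**Lemma 5.** *In the setting of Theorem 1:*

***(i)*** *$\mathbb E\,e^U\le2eD$ for all sample sizes.*

***(ii)*** *Under the additional hypotheses of Theorem 1(iii)–(iv), $(\nu R)^2=O(e^U)$ uniformly over outcomes.*

*Proof.* **(i)** If $\xi$ is a centered indicator and $|\theta|\le1$, then $\mathbb Ee^{\theta\xi}\le1+\theta^2$, because $e^x\le1+x+x^2$ on $[-1,1]$. Each $h_{j,t}$ is an average of $N_j$ independent centered indicators. Taking $\theta=\pm\sqrt\nu/N_j$ gives

$$\mathbb E\,e^{\pm\sqrt\nu\,h_{j,t}}\le(1+\nu/N_j^2)^{N_j}\le e.$$

Now $e^U$ is the largest of these $2D$ exponentials, so it is at most their sum.

**(ii)** If $\|h\|\le\delta$, then (3) gives

$$(\nu R)^2\le K^2U^4\le24K^2e^U.$$

Otherwise $U>\delta\sqrt\nu$. Since $L$ is bounded and $N=O(\nu)$, condition (1) gives

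$$(\nu R)^2=O(\nu^{2q+2})=O\big(e^{\delta\sqrt\nu}\big)=O(e^U).\qquad\square$$

### A.2 Proof of Theorem 1

*Proof of (i).* The strong law gives $h\to0$ almost surely. Apply (3).

*Proof of (ii).* Give a response $t$ in experiment $j$ the score $s_j(t)/p_j(t)$ if it is listed, and $0$ otherwise. The score has mean $\sum_ts_j(t)=0$ and variance $\sum_t1/p_j(t)$. If $\overline Y_j$ is the average score in experiment $j$, then $L=\sum_jd_j\overline Y_j$. Hence

$$\mathbb EL=0,\qquad\operatorname{Var}(L)=\sigma^2=\Theta(1/\nu).\tag{4}$$

The standardized averages $Z_j=\overline Y_j/\operatorname{SD}(\overline Y_j)$ are independent, and each tends to $\mathcal N(0,1)$ by the central limit theorem. Moreover, $L/\sigma=\sum_jw_jZ_j$ for a deterministic unit vector $w$ depending on the sample sizes. Every sequence of sample sizes has a subsequence on which $w$ converges, and along it $L/\sigma\Rightarrow\mathcal N(0,1)$. This limit therefore holds along the whole sequence.

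By Lemma 5(i), $\|h\|=O_P(\nu^{-1/2})$. Then (3) gives $R=O_P(1/\nu)$, so $R/\sigma\to0$ in probability, which proves (ii).

*Proof of (iii)–(iv).* The two parts of Lemma 5 give $\sqrt{\mathbb ER^2}=O(1/\nu)$. By (4) and the triangle inequality for standard deviations,

$$|\mathbb E\widehat\phi-\phi^\star|=|\mathbb ER|=O(1/\nu),\qquad|\operatorname{SD}(\widehat\phi)-\sigma|\le\operatorname{SD}(R)=O(1/\nu).$$

Both claims follow, since $\sigma=\Theta(\nu^{-1/2})$ and $\nu=\Theta(N)$. □

### A.3 Proof of Theorem 2

*Proof.* Theorem 1(i) and uniqueness of limits in probability give $C=\phi^\star$. Hence $\widehat\phi\to C$ almost surely, which is (i).

For (ii), take $\nu$ large enough that $\epsilon\le K\delta$. By (3), a rejection then requires $\|h\|>\epsilon/K$. Markov's inequality and Lemma 5(i) give

$$\Pr\big(|\widehat\phi-C|>\epsilon\big)\le\Pr\big(U>\epsilon\sqrt\nu/K\big)\le2eD\exp\big(-\epsilon\sqrt\nu/K\big).$$

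This tends to zero because $\epsilon\sqrt\nu\ge\epsilon\big/\sqrt{\sum_jN_j^{-1}}\to\infty$. □
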